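# THE NUMBER OF RANDOM BITS NEEDED TO PARALLELIZE DERIVATIVE-FREE NONSMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that minimize a convex 1-Lipschitz function on $\mathbb R^n$, with a minimizer in the unit ball, using $p$ exact function values per parallel round and $b$ random bits in all. Let $p\ge n$ be polynomial in $n$, and let the accuracy be $\varepsilon=n^{-\alpha}$ with fixed $0<\alpha\le 1/4$. We prove that order $n\log n$ random bits are necessary and sufficient for a polynomial parallel speedup in the worst case. With $o(n\log n)$ bits every algorithm needs $n^{1-o(1)}\varepsilon^{-2}$ rounds, which is essentially the cost of one deterministic processor. With $O(n\log n)$ bits a nonexplicit algorithm needs only $O(\varepsilon^{-2})$ rounds. For fixed $\alpha>1/4$ the two cases still differ by a factor of at least $n^{1/2-o(1)}$. For a small fixed accuracy, $n$ bits force $\Omega(n/\log n)$ rounds, while $O(n\log n)$ bits allow a constant number. The lower bound uses Brouwer's theorem to build one polyhedral function that defeats almost all seeds at once.

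**Key words.** nonsmooth convex function, derivative-free algorithm, parallel algorithms, random bits, oracle complexity

**AMS subject classifications.** 90C56, 90C25, 65Y05, 68Q17

## 1. Introduction.

We consider the minimization of a convex, possibly nonsmooth function $f:\mathbb R^n\to\mathbb R$ when only its values are available and $p$ of them can be computed at a time. If $f$ has a Lipschitz gradient, $n+1$ processors give an accurate gradient in one round of finite differences. At a kink the same differences may say nothing useful. Parallel direct search has a long history [6, 12], and this difficulty has accompanied it throughout.

García-Palomares and Rodríguez [9] designed sequential and parallel direct searches for nonsmooth functions. Under local convexity they obtained limit points with nonnegative directional derivatives along the search directions. They also observed, on the Dennis–Woods function, that such a point need not be a minimizer. They suggested two remedies: use more directions, which suits a parallel machine, or regenerate the directions at random.

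Asymptotic theory has since treated random and deterministic directions as interchangeable. Mesh adaptive direct search has Clarke stationarity guarantees both with random directions [2] and with directions built from a Halton sequence [1]; see the survey [8]. Known complexity bounds suggest a difference, but do not establish one.

(i) For one processor, deterministic methods have polynomial complexity [18, 21]. Kerger [14] proved that Protasov's method [21] is optimal up to logarithms at accuracy of order $n^{-1/2}$. Near-optimal lower bounds for randomized methods appear in [24]. These results count evaluations, not rounds.

(ii) Finite differences at a random point give an approximate subgradient in one parallel round [16]; see also [19]. Each such step draws a fresh random vector in $\mathbb R^n$.

(iii) The lower bounds on rounds in [17, 7, 5] hold even when subgradients are available. In the Euclidean setting with polynomially many processors they are of order $\min\{\varepsilon^{-2},\sqrt n\}$ up to logarithms [5]. They do not detect the cost of lacking derivatives.

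Determinism is known to be exponentially costly for *nonconvex* nonsmooth problems [15], and random bits have been counted in numerical integration [11]. We know of no earlier bound on the randomness needed for parallel convex minimization from function values.

This paper shows that the second remedy of [9] is needed to make the first one effective, and that it takes a great deal of randomness. Suppose that an algorithm uses $b$ random bits, and put

$$\theta=2^{-b/n},\qquad \Lambda=\ln(np),\qquad \kappa=\min\left\{\frac{\theta^2}{\varepsilon^2},\ \theta\sqrt{\frac n\Lambda}\right\}. \tag{1.1}$$

Our main result, Theorem 3.3, states that if $\kappa$ exceeds an absolute constant, then the algorithm needs $\Omega(\kappa n/\Lambda)$ rounds to reach accuracy $\varepsilon$ on some convex 1-Lipschitz function with a minimizer in the unit ball. For $b=O(n)$ and polynomial $p$, this exceeds the bounds in (iii) by a factor $n$, up to logarithms. The theorem applies to every rule for choosing points, including quasi-random directions and pseudorandom generators with short seeds. At inverse polynomial accuracy it remains effective up to a multiple of $n\log n$ bits, and that order is sharp.

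The usual way to bound random bits is to run all $2^b$ seeds side by side and apply a deterministic lower bound. This cannot give our result, because $2^n$ deterministic processors find an approximate subgradient in logarithmically many rounds (section 4.1). We must use the fact that different seeds do not share what they learn. To do so we seek a function whose kink at each point has a size proportional to the probability that the algorithm, run on a rounding of that same function, evaluates the point. A fixed point theorem resolves this circular requirement.

Section 2 fixes the model and proves two geometric lemmas. Section 3 proves the lower bound. Section 4 gives upper bounds, assembled from known techniques, and deduces the threshold. Section 5 discusses extensions and open questions, and section 6 contains final remarks.

Our notation is as follows. The Euclidean norm is $\|\cdot\|$, the closed unit ball is $B$, and $e_1,\dots,e_n$ are the coordinate vectors. The $i$th component of a vector $g$ is $g^i$. We write $a_+=\max\{a,0\}$, and $\gamma$ is the Gaussian measure on $\mathbb R^n$ with mean $0$ and covariance $I/n$. Throughout, $n\ge2$ and $0<\varepsilon\le1/2$.

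## 2. Algorithms, seeds, and cells.

Let $\mathcal F_n$ be the class of functions $f:\mathbb R^n\to\mathbb R$ that satisfy the following conditions:

C1. $f$ is convex and 1-Lipschitz.

C2. $f$ has a minimizer in $B$.

A point $x$ is *$\varepsilon$-optimal* if $f(x)-\min f\le\varepsilon$.

A *$(p,b)$-algorithm* draws a seed $\omega$ uniformly from $\{0,1\}^b$ and then proceeds in rounds. In each round it asks for the exact values of the objective at $p$ points of $\mathbb R^n$, with repetitions allowed. These points are arbitrary functions of $\omega$ and of the values received in earlier rounds. No continuity, measurability, or computability is required. We extend the rules arbitrarily to all sequences of replies, so that the algorithm can be run on any real function.

Let $R(n,p,b,\varepsilon)$ be the least $R$ for which some $(p,b)$-algorithm, on every $f\in\mathcal F_n$, evaluates an $\varepsilon$-optimal point within $R$ rounds with probability at least $2/3$. Allowing an unevaluated output would change $R$ by at most one.

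Let $A\subset 2B$ be compact and convex, let $X\subset\mathbb R^n$ be finite, and let $h$ be a real function on $X$. The *cell* of $x\in X$ is

$$C_x(h)=\{g\in A:\ h(x)+g^T(y-x)\le h(y)\ \text{ for all } y\in X\}. \tag{2.1}$$

It consists of the slopes in $A$ that the values of $h$ permit as subgradients at $x$. Equivalently, $g\in C_x(h)$ when $g\in A$ and $x$ maximizes $g^Ty-h(y)$ over $y\in X$. Thus the cells are compact and convex, and they cover $A$. Ties between two points of $X$ occur only on finitely many hyperplanes. By dominated convergence, $\gamma(C_x(h))$ is therefore continuous in $h$.

The first lemma is a stability estimate that does not depend on $X$.

LEMMA 2.1. *If $u-h$ is $\rho$-Lipschitz on $X$, then $\gamma(C_x(u))\ge\gamma(C_x(h))-n^2\rho$ for every $x\in X$.*

*Proof.* Put $C=C_x(h)$, and suppose that $g+\rho B\subset C$. For $y\in X\setminus\{x\}$, apply (2.1) to $g+\rho(y-x)/\|y-x\|$. This gives

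$$g^T(y-x)\le h(y)-h(x)-\rho\|y-x\|\le u(y)-u(x),$$

so $g\in C_x(u)$.

The ball $\rho B$ lies in the convex hull of the $2n$ vectors $\pm\rho\sqrt n\,e_i$. Hence, if $g\in C\setminus C_x(u)$, then $g+v\notin C$ for one of these vectors $v$. For a fixed $v$, the set $\{g\in C:g+v\notin C\}$ meets each line parallel to $v$ in an interval of length at most $\rho\sqrt n$. By Fubini's theorem its measure is at most $\rho\sqrt n\sqrt{n/(2\pi)}\le n\rho/2$. Summing over $v$ completes the proof. ∎

We use two standard Gaussian inequalities [4]. If $z$ has law $\gamma$ and $\psi$ is $L$-Lipschitz, then

$$\operatorname{Var}\psi(z)\le \frac{L^2}{n},\qquad \Pr\{\psi(z)\le \mathbb E\psi(z)-t\}\le \exp\left(-\frac{nt^2}{2L^2}\right)\quad(t>0). \tag{2.2}$$

We also use Urysohn's inequality [23]: for a nonempty compact convex set $C$, the average of $\max_{g\in C}g^Tv$ over unit vectors $v$ is at least $(\operatorname{vol}C/\operatorname{vol}B)^{1/n}$. Kerger [14] used it in a related way, to find a direction in which many sets of possible slopes are wide.

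LEMMA 2.2. *Let $n\ge4$ and $\sigma>0$, and let $C\subset2B$ be compact and convex with $\gamma(C)\ge\sigma^n$. If $z$ has law $\gamma$, then*

$$\Pr\Big\{\max_{g\in C}g^Tz<\sigma/4\Big\}\le e^{-n\sigma^2/128}.$$

*Proof.* The density of $\gamma$ is at most $d=(n/(2\pi))^{n/2}$, and on $B$ it is at least $de^{-n/2}$. Therefore $\operatorname{vol}C\ge\sigma^n/d$ and $\operatorname{vol}B\le e^{n/2}/d$. Since $\mathbb E\|z\|^2=1$, the variance bound gives $\mathbb E\|z\|\ge\sqrt{3/4}$.

The function $\psi(z)=\max_{g\in C}g^Tz$ is 2-Lipschitz. By Urysohn's inequality, $\mathbb E\psi(z)\ge\sqrt{3/4}\,\sigma/\sqrt e\ge\sigma/2$. Apply (2.2) with $t=\sigma/4$. ∎

## 3. Parallel algorithms with few random bits.

By Lemma 2.2, a cell of exponentially small measure still contains a slope well correlated with a random direction. As long as the cells of the evaluated points are not too small, a common direction of descent can therefore be chosen after the values have been given. Subsection 3.1 keeps the cells large for about $n/\Lambda$ rounds. Subsection 3.2 chains such stages together.

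### 3.1. One stage.

Values that produce cells of *prescribed* measures exist by a classical theorem of semidiscrete transport [3]. Here the required measures depend on the values, and they do so discontinuously, through the algorithm. We restore continuity by rounding with one common random shift, a device from derandomization [22, 13]. Since evaluation points may lie arbitrarily close together, we round the coefficients in a hierarchical basis of tent functions rather than the values themselves.

THEOREM 3.1. *Let $A\subset2B$ be compact and convex with $\gamma(A)\ge1/2$. Let $0<\eta\le1/4$, let $T$ be a positive integer, and put*

$$m=\frac{\eta^2\,2^{-b}}{4(pT+1)^{T+1}}.$$

*For every $(p,b)$-algorithm there are a finite set $X\ni0$ and a function $u:\mathbb R^n\to\mathbb R$, with $u(0)=0$, such that the following hold when the algorithm is run on $u$ for $T$ rounds:*

(a) *Every point asked by any seed belongs to $X$.*

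(b) *$\gamma(C_0(u))\ge\gamma(A)-\eta$.*

(c) *For all but a fraction $\eta$ of the seeds, every point $x$ asked satisfies $\gamma(C_x(u))\ge m$.*

*Proof.* Put $\rho=m/n^2$, so that $\rho\le1$.

*Step* 1: *A finite set of possible points.* We construct finite sets $X_0=\{0\}\subset X_1\subset\dots\subset X_T$. A point of $X_t\setminus X_{t-1}$ is said to have *level* $t$. Once $X_t$ is known, we give each point $y$ of level $t$ the tent function

$$\varphi_y(x)=\frac\rho T\Big(\frac{r_t}2-\|x-y\|\Big)_+ ,$$

where $r_t$ is the least distance between distinct points of $X_t$. This function is positive at $y$ and vanishes on $X_t\setminus\{y\}$. When the points are ordered by level, the matrix $(\varphi_y(x))_{x,y\in X_t\setminus\{0\}}$ is thus triangular and invertible.

Let $\mathcal H_t$ be the set of functions

$$v=\sum_{y\in X_t\setminus\{0\}}k_y\varphi_y,\qquad k_y\in\mathbb Z,$$

that satisfy $|v(x)|\le3\|x\|$ for all $x\in X_t$. In particular, $\mathcal H_0=\{0\}$. Invertibility bounds the integers $k_y$, so $\mathcal H_t$ is finite. We obtain $X_{t+1}$ by adding to $X_t$ every point that some seed asks in round $t+1$ when run on some $v\in\mathcal H_t$. This set is again finite. Put $X=X_T$.

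We claim that, on any $v\in\mathcal H_T$, the points asked in round $t\le T$ belong to $X_t$. Let $v'$ be obtained from $v$ by deleting the terms of level at least $t$. Then $v'=v$ on $X_{t-1}$, and so $v'\in\mathcal H_{t-1}$. By induction, the first $t-1$ rounds on $v$ ask only points of $X_{t-1}$. The runs on $v$ and $v'$ therefore ask the same points in round $t$, which proves the claim.

*Step* 2: *Rounding.* Consider the compact box

$$\mathcal D=\{h:X\to\mathbb R:\ |h(x)|\le2\|x\|\text{ for all }x\in X\}.$$

Every $h\in\mathcal D$ vanishes at $0$ and has a unique expansion $h=\sum_{y\ne0} a_y(h)\varphi_y$ on $X$. The coefficients are linear in $h$. For $\xi\in[0,1)$ define

$$h_\xi=\sum_{y\in X\setminus\{0\}}\lfloor a_y(h)+\xi\rfloor\,\varphi_y .$$

Tents of the same level are positive on disjoint open balls. A combination of them with coefficients in $[-1,1]$ is therefore $(\rho/T)$-Lipschitz. There are $T$ levels, so

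$$h_\xi-h\ \text{ is $\rho$-Lipschitz on $X$ and vanishes at }0. \tag{3.1}$$

In particular, $h_\xi\in\mathcal H_T$.

Let $\nu_x(h)$ be the probability that $x$ is asked during $T$ rounds on $h_\xi$, where $\omega$ and $\xi$ are independent and uniform. This is well defined because $h_\xi$ is a step function of $\xi$. Clearly $\sum_{x\in X}\nu_x(h)\le pT$. For $h,h'\in\mathcal D$, the set of $\xi$ with $h_\xi\ne h'_\xi$ has measure at most $\sum_y|a_y(h)-a_y(h')|$. Hence $\nu_x$ is continuous on $\mathcal D$.

*Step* 3: *The fixed point.* Put $\lambda=\eta/(2pT)$, and for $x\in X\setminus\{0\}$ define

$$E_x(h)=\gamma(C_x(h))-\lambda\nu_x(h).$$

Consider the map of $\mathcal D$ into itself that replaces each $h(x)$, $x\ne0$, by the projection of $h(x)+E_x(h)$ onto $[-2\|x\|,2\|x\|]$. It is continuous, so Brouwer's theorem gives a fixed point $h$.

Suppose that $E_x(h)>0$. Then $h(x)=2\|x\|$. Taking $y=0$ in (2.1) shows that $C_x(h)\subset\{g\in2B:g^Tx\ge2\|x\|\}$. This set has measure zero, which contradicts $E_x(h)>0$. Thus $E_x(h)\le0$ for all $x\neq0$. As the cells cover $A$,

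$$\gamma(C_0(h))\ge\gamma(A)-\lambda pT=\gamma(A)-\eta/2>0. \tag{3.2}$$

Suppose next that $E_x(h)<0$. Then $h(x)=-2\|x\|$, so $C_0(h)\subset\{g\in2B:g^Tx\le-2\|x\|\}$. This contradicts (3.2). We conclude that

$$\gamma(C_x(h))=\lambda\nu_x(h)\qquad\text{for all }x\in X\setminus\{0\}. \tag{3.3}$$

*Step* 4: *Each seed has few possible runs.* Fix a seed $\omega$. We claim that $[0,1)$ splits into at most $(pT+1)^t$ intervals, on each of which the points and values of the first $t$ rounds on $h_\xi$ do not depend on $\xi$.

Indeed, consider one of the intervals obtained for $t-1$ rounds. On it, the $p$ points of round $t$ are fixed. At each of these points at most one tent per level is nonzero. Their values thus involve at most $pT$ coefficients $\lfloor a_y(h)+\xi\rfloor$, and each coefficient has at most one jump in $[0,1)$. The interval therefore splits into at most $pT+1$ pieces, as claimed.

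Put $M=(pT+1)^T$. Call $\xi$ *typical for* $\omega$ if its interval after $T$ rounds has length at least $\eta/M$. For each seed, the shifts that are not typical have measure at most $\eta$. By averaging, some $\xi$ is typical for all but a fraction $\eta$ of the seeds. Fix this shift and put $u=h_\xi$.

Statement (a) follows from Step 1. By (3.1) and Lemma 2.1, passing from $h$ to $u$ reduces the measure of any cell by at most $m$. Since $m\le\eta/2$, (3.2) gives (b).

Finally, let $\xi$ be typical for $\omega$, and let $\omega$ ask $x\ne0$ when run on $u$. The same seed asks $x$ for every shift in the interval of $\xi$, so $\nu_x(h)\ge2^{-b}\eta/M$. By (3.3), $\gamma(C_x(h))\ge2m$, and hence $\gamma(C_x(u))\ge m$. For $x=0$ this bound follows from (b). This proves (c). ∎

### 3.2. Several stages.

We now hide one new direction per stage and place the minimizer along the negative of their sum, as in the first-order constructions [17, 5]. Affine pieces that correlate badly with a later direction are deleted. This is related to the removal of correlation cones from the wall function of [5]. Each seed relies on few pieces, so most seeds do not notice the deletions.

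LEMMA 3.2. *Let $n\ge8$ and $\theta=2^{-b/n}$. Let $K$ and $T$ be positive integers such that*

$$16n^2K^2(pT+1)^{T+1}\le2^n, \tag{3.4}$$

$$16nK^2Tp\,\exp\Big(-\frac{n\theta^2}{2048K^2}\Big)<1. \tag{3.5}$$

*For every $(p,b)$-algorithm there is a polyhedral $f\in\mathcal F_n$, with bounded level sets and $\min f=0$, such that with probability at least $1-1/n$ all values received in the first $KT$ rounds are at least $\theta/(64\sqrt K)$.*

*Proof.* Put

$$\sigma=\frac\theta2,\qquad\tau=\frac{\sigma}{8K},\qquad\eta=\frac1{2nK},\qquad\delta=e^{-n\tau^2/8},\qquad\Delta=\frac{\sigma}{16\sqrt K}.$$

By (3.4), the number $m$ of Theorem 3.1 is at least $2^{-b-n}=\sigma^n$. By (3.5),

$$2KTp\,\delta<\eta/4. \tag{3.6}$$

We shall take $f=\frac12(F+\Delta)_+$ for a suitable $F$. Let $\mathcal A$ be the given algorithm, modified so that it replaces each reply $v$ by $\frac12(v+\Delta)_+$ before using it. Running $\mathcal A$ on $F$ is the same as running the given algorithm on $f$.

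For $k=0,\dots,K$ we construct a vector $s_k$, a compact convex set $A_k\subset2B$, a set $\Omega_k$ of seeds, and a finite set $\mathcal P_k$ of affine functions. With $F_k=\max_{\ell\in\mathcal P_k}\ell$, they will have the following properties:

I1. $\|s_k\|^2\le4k$, $\ \gamma(A_k)\ge3/4-2k\eta$, and $|\Omega_k|\ge(1-2k\eta)2^b$.

I2. $g^Ts_k\ge-k\tau$ for all $g\in A_k$.

I3. Each $\ell\in\mathcal P_k$ satisfies $\ell(0)\le0$, $\ \|\nabla\ell\|\le2$, and $\nabla\ell^Ts_k\ge\sigma/4-k\tau$.

I4. If $\mathcal A$ is run on $F_k$ for $kT$ rounds with a seed in $\Omega_k$, then every point $x$ asked satisfies $F_k(x)\ge\max_{g\in A_k}g^Tx$.

Note that I1 implies $\gamma(A_k)\ge5/8$. We start with $s_0=0$, $A_0=2B$, all the seeds, and $\mathcal P_0=\emptyset$, so that $F_0=-\infty$. Markov's inequality gives $\gamma(2B)\ge3/4$.

*The replies of stage $k$.* Suppose that the construction has reached $k-1$. Define an auxiliary $(p,b)$-algorithm as follows. A seed in $\Omega_{k-1}$ resumes its run of $\mathcal A$ on $F_{k-1}$ after round $(k-1)T$. From then on, a reply $v$ at a point $x$ is passed to $\mathcal A$ as $\max\{F_{k-1}(x),v\}$. All other seeds ask only the origin.

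Apply Theorem 3.1 to this algorithm with $A=A_{k-1}$. We obtain $X$, $u$, and cells $C_x=C_x(u)$. Let $\Omega'$ be the set of seeds in $\Omega_{k-1}$ that satisfy (c). Each of them now has a history of $kT$ rounds. If $k>1$, then for every point $x$ in that history we select one function of $\mathcal P_{k-1}$ that attains $F_{k-1}(x)$. We call these functions the *witnesses* of the seed. A seed has at most $KTp$ witnesses.

*The new direction.* Let $z\in\mathbb R^n$. For each nonempty cell $C_x$, let $g_x$ maximize $g^Tz$ over $C_x$, and put $\ell_x(y)=u(x)+g_x^T(y-x)$. By (2.1),

$$\ell_x\le u\ \text{ on }X,\qquad \ell_x(x)=u(x),\qquad\ell_x(0)\le0. \tag{3.7}$$

Define

$$s_k=s_{k-1}+z,\qquad A_k=\{g\in C_0:\ g^Tz\ge-\tau\},$$

$$\mathcal P_k=\{\ell\in\mathcal P_{k-1}:\ \nabla\ell^Tz\ge-\tau\}\ \cup\ \{\ell_x:\ g_x^Tz\ge\sigma/4\}.$$

Let $\Omega_k$ consist of the seeds in $\Omega'$ for which every witness $\ell$ satisfies $\nabla\ell^Tz\ge-\tau$, and every point $x$ asked in stage $k$ satisfies $g_x^Tz\ge\sigma/4$.

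Now draw $z$ from $\gamma$. The witnesses and cells were fixed beforehand. By (2.2), a given witness fails its test with probability at most $\delta$. By Lemma 2.2, a given point asked in stage $k$ by a seed of $\Omega'$ fails its test with probability at most $e^{-n\sigma^2/128}\le\delta$. By (3.6), the expectation of $2^{-b}|\Omega'\setminus\Omega_k|$ is less than $\eta/4$. This quantity therefore exceeds $\eta$ with probability less than $1/4$.

Moreover, $\Pr\{\|z\|>2\}\le1/4$ and $\Pr\{z^Ts_{k-1}>0\}\le1/2$. We can thus fix $z$ so that

$$|\Omega'\setminus\Omega_k|\le\eta2^b,\qquad\|z\|\le2,\qquad z^Ts_{k-1}\le0 .$$

*Verification of* I1–I4. We have $\|s_k\|^2\le\|s_{k-1}\|^2+4$, and at most $2\eta2^b$ seeds were lost in this stage. By (2.2), the half-space $\{g:g^Tz<-\tau\}$ has measure at most $\delta\le\eta$. Together with (b), this gives $\gamma(A_k)\ge\gamma(A_{k-1})-2\eta$. Hence I1 holds.

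All cells lie in $A_{k-1}$. Properties I2 and I3 therefore follow from their previous instances, the definitions of $A_k$ and $\mathcal P_k$, and (3.7).

For I4, fix a seed in $\Omega_k$. We show that $F_k$ reproduces its history. First let $x$ be a point that it asked before stage $k$. Each new function $\ell_y$ satisfies

$$\ell_y(x)\le g_y^Tx\le F_{k-1}(x),$$

by (3.7) and the previous instance of I4. The witness at $x$ was retained, so $F_k(x)=F_{k-1}(x)$. Since $A_k\subset A_{k-1}$, the inequality in I4 still holds at $x$.

Now let $x$ be a point that the seed asked in stage $k$. Both $\ell_x$ and, if $k>1$, the witness at $x$ belong to $\mathcal P_k$. By (3.7),

$$F_k(x)=\max\{F_{k-1}(x),u(x)\},$$

which is the reply that $\mathcal A$ received. Also, $u(x)\ge g^Tx$ for all $g\in C_0$, and $A_k\subset C_0$. This proves I4.

*The objective.* Put $F=F_K$ and $x_*=-s_K/(2\sqrt K)$. By I1, $x_*\in B$. By I3,

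$$F(x_*)\le-\frac{\sigma/4-K\tau}{2\sqrt K}=-\Delta .$$

Thus $f=\frac12(F+\Delta)_+$ is polyhedral, convex, and 1-Lipschitz, and $f(x_*)=0=\min f$.

Since $\gamma(A_K)>1/2$, we have $\max_{g\in A_K}g^Tx\ge0$ for every $x$. By I4, every point asked in the first $KT$ rounds by a seed of $\Omega_K$ satisfies $F(x)\ge0$, and hence

$$f(x)\ge\Delta/2=\theta/(64\sqrt K).$$

These seeds form a fraction at least $1-2K\eta=1-1/n$.

Finally, choose $r\ge1$ larger than the norms of the finitely many points in these runs. Replacing $f(x)$ by $\max\{f(x),\|x\|_\infty-r\}$ makes the level sets bounded and preserves all the other properties. ∎

THEOREM 3.3. *Let $\theta$, $\Lambda$, and $\kappa$ be given by* (1.1), *and assume that $\kappa\ge2^{13}$. For every $(p,b)$-algorithm there is a polyhedral $f\in\mathcal F_n$ with bounded level sets on which, with probability at least $1-1/n$, no $\varepsilon$-optimal point is evaluated in the first $2^{-18}\kappa n/\Lambda$ rounds. In particular,*

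$$R(n,p,b,\varepsilon)\ \ge\ 2^{-18}\,\frac{n}{\ln(np)}\,\min\left\{\frac{4^{-b/n}}{\varepsilon^2},\ \ 2^{-b/n}\sqrt{\frac{n}{\ln(np)}}\right\}.$$

*Proof.* The assumption gives $n/\Lambda\ge2^{26}$, and hence $n\ge8$ and $\Lambda\ge1$. Take

$$K=\lfloor2^{-13}\kappa\rfloor\ge2^{-14}\kappa,\qquad T=\lfloor n/(8\Lambda)\rfloor\ge n/(16\Lambda).$$

Then $K^2\le2^{-26}\theta^2n/\Lambda$, so $16K^2\le n$. Also $T\ge4$ and $pT+1\le np=e^\Lambda$.

The left side of (3.4) is at most $e^{(T+4)\Lambda}\le e^{n/4}\le2^n$. The left side of (3.5) is at most $\exp(3\Lambda-2^{15}\Lambda)<1$. Thus Lemma 3.2 applies.

Since $K\le2^{-13}\theta^2/\varepsilon^2$, we have $\theta/(64\sqrt K)\ge\sqrt2\,\varepsilon>\varepsilon$. Finally, $KT\ge2^{-18}\kappa n/\Lambda$. ∎

## 4. Sequential and parallel upper bounds.

We compare Theorem 3.3 with a deterministic algorithm on one processor and with a parallel algorithm that has a long seed. Both supply approximate subgradients to a classical method [18]. Put

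$$N(n,\varepsilon)=\min\{\varepsilon^{-2},\ n\ln(2/\varepsilon)\}.$$

If $f\in\mathcal F_n$ and $g\in\partial f(y)$, then C1 gives

$$f(w)\ge f(x)+g^T(w-x)-2\|x-y\|\qquad\text{for all }x,w. \tag{4.1}$$

Call a pair $(y,\hat g)$ an *adequate reply* at $x\in B$ if $\|y-x\|\le\varepsilon/16$ and $\|\hat g-g\|\le\varepsilon/16$ for some $g\in\partial f(y)$.

LEMMA 4.1. *There is a deterministic procedure that requests $N=O(N(n,\varepsilon))$ replies at points of $B$ and has the following property. If $f\in\mathcal F_n$ and all replies are adequate, then one of the returned points $y$ satisfies $f(y)-\min f\le9\varepsilon/16$.*

*Proof.* Let $x_*\in B$ be a minimizer. An adequate reply at $x$ has $\|\hat g\|\le2$, and by (4.1)

$$f(w)\ge f(x)+\hat g^T(w-x)-\varepsilon/4\qquad\text{for all }w\in B. \tag{4.2}$$

It suffices to make a request at an $(\varepsilon/2)$-optimal point. We use whichever of the following two methods is faster.

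The projected subgradient method on $B$, started at $0$ with stepsize $1/(2\sqrt N)$, satisfies the standard estimate $N^{-1}\sum_j\hat g_j^T(x_j-x_*)\le2/\sqrt N$. By (4.2), $N=\lceil64/\varepsilon^2\rceil$ suffices.

The center of gravity method starts from $B$. It makes a request at the centroid $x_j$ of the current body and keeps the part where $\hat g_j^T(w-x_j)\le0$. If $\hat g_j=0$, then $x_j$ is $(\varepsilon/4)$-optimal by (4.2). Otherwise the volume is multiplied by at most $1-1/e$ [10]. After $O(n\ln(2/\varepsilon))$ steps, some point $w$ of $(1-\varepsilon/8)x_*+(\varepsilon/8)B$ has therefore been removed. At that step, (4.2) gives $f(x_j)\le f(w)+\varepsilon/4\le\min f+\varepsilon/2$. ∎

### 4.1. One processor and no random bits.

The next algorithm moves the base point while it locates a subgradient, as do the value-based methods of [18, 21].

THEOREM 4.2. *$R(n,1,0,\varepsilon)=O\big(n\ln(n/\varepsilon)\,N(n,\varepsilon)\big)$.*

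*Proof.* We compute an adequate reply at $x$. Put $\mu=\varepsilon/(80\sqrt n)$ and $J=n\lceil\log_2(1/\mu)\rceil$. Evaluate $f$ at $y_0=x$, and assign the interval $[-1,1]$ to each coordinate.

At step $j=1,\dots,J$, take the next coordinate $i$ in cyclic order, and let $c$ be the midpoint of its interval. If

$$f(y_{j-1}+\mu^je_i)-f(y_{j-1})\le c\mu^j,$$

keep the lower half of the interval and put $y_j=y_{j-1}$. Otherwise keep the upper half and put $y_j=y_{j-1}+\mu^je_i$. Each step costs one evaluation.

Let $g\in\partial f(y_J)$. We have $\|y_J-y_j\|\le2\mu^{j+1}$. Apply (4.1) with $y=y_J$ and with $y_j$ in place of $x$. In the first case, $w=y_j+\mu^je_i$ gives $g^i\le c+4\mu$. In the second case, $w=y_{j-1}$ gives $g^i\ge c-4\mu$.

Hence each $g^i$ lies within $4\mu$ of its final interval, whose half-length is at most $\mu$. The vector $\hat g$ of final midpoints satisfies $\|\hat g-g\|\le5\mu\sqrt n=\varepsilon/16$. Also $\|y_J-x\|\le2\mu$, so $(y_J,\hat g)$ is adequate. Apply Lemma 4.1. ∎

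*Remark.* With $2^n$ processors all the intervals can be halved in one round. Let $c$ be the vector of midpoints, and move to a vertex $v$ of $y_{j-1}+\mu^j\{0,1\}^n$ that maximizes $f(v)-c^Tv$. Comparing $v$ with its $n$ neighbors gives the inequalities used above. Thus

$$R(n,2^n,0,\varepsilon)=O(\ln(n/\varepsilon)N(n,\varepsilon)).$$

This is why enumeration of seeds cannot prove Theorem 3.3.

### 4.2. Many processors and a long seed.

We combine finite differences at a random point [16] with Newman's argument for shortening a random seed [20].

THEOREM 4.3. *There is an absolute constant $C$ such that, for all $p\ge1$ and $b\ge Cn\ln(n/\varepsilon)$,*

$$R(n,p,b,\varepsilon)\le C\,(1+n/p)\,N(n,\varepsilon).$$

*Proof.* After one evaluation we may assume that $f(0)=0$. Let $N$ be as in Lemma 4.1, and put

$$M=\lceil640\,nN/\varepsilon\rceil,\qquad t=\frac{\varepsilon}{32M\sqrt n},\qquad G=t\mathbb Z^n\cap2B .$$

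Let $\bar f$ be the table of values of $f$ on $G$, rounded down to multiples of $t^2$.

We first allow unlimited randomness. To reply at $x\in B$, round its components down to obtain $\bar x\in t\mathbb Z^n$. Draw $q$ uniformly from $\{0,\dots,M-1\}^n$, and put

$$y=\bar x+tq,\qquad\hat g^i=\frac{\bar f(y+te_i)-\bar f(y)}t .$$

This takes $\lceil(n+1)/p\rceil$ rounds, and $\|y-x\|\le Mt\sqrt n=\varepsilon/32$.

Let $D_i^+$ and $D_i^-$ be the exact forward and backward difference quotients of $f$ at $y$ along $e_i$, with step $t$. Every $g\in\partial f(y)$ satisfies $D_i^-\le g^i\le D_i^+$. Hence

$$\|\hat g-g\|\le t\sqrt n+\sum_{i=1}^n(D_i^+-D_i^-).$$

The sum of $D_i^+-D_i^-$ over the $M$ values of $q^i$ telescopes, so $\mathbb E(D_i^+-D_i^-)\le2/M$. Since $t\sqrt n\le\varepsilon/32$, Markov's inequality shows that the reply is inadequate with probability at most $64n/(M\varepsilon)\le1/(10N)$. With independent draws, all $N$ replies are adequate with probability at least $9/10$.

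Call a run *good* if it evaluates a point $y$ with

$$\bar f(y)\le\min_G\bar f+3\varepsilon/4 .$$

By Lemma 4.1 and $t^2\le\varepsilon/32$, a run with adequate replies is good. A good run evaluates an $\varepsilon$-optimal point, because $\min_G\bar f\le\min f+t\sqrt n$. Whether a run is good depends only on the table $\bar f$ and on the tape $(q_1,\dots,q_N)$ of random draws.

The number of tables that arise from $\mathcal F_n$ is at most $W=(6/t^2)^{|G|}$, where $|G|\le(5/t)^n$. Draw a list of $2^b$ independent tapes. For each such table, Hoeffding's inequality shows that fewer than two thirds of the tapes give a good run with probability at most $\exp(-2^b/10)$.

If $2^b>10\ln W$, some list therefore works for all the tables. This condition holds for $b\ge Cn\ln(n/\varepsilon)$ with $C$ large enough. Fix such a list and let the seed select a tape from it. ∎

### 4.3. The threshold.

COROLLARY 4.4. *Fix $a\ge1$ and $\alpha>0$. Let $n\to\infty$ with $n\le p\le n^a$ and $\varepsilon=n^{-\alpha}$.*

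(i) *There is a constant $C_\alpha$ such that $b\ge C_\alpha n\ln n$ implies $R(n,p,b,\varepsilon)=O(\min\{n^{2\alpha},n\ln n\})$.*

(ii) *If $b=o(n\ln n)$, then $R(n,p,b,\varepsilon)\ge n^{1-o(1)}\min\{n^{2\alpha},n^{1/2}\}$.*

(iii) *If $\alpha\le1/4$ and $b\le\beta n\log_2n$ for a fixed $0\le\beta<\alpha$, then*

$$\frac{R(n,1,0,\varepsilon)}{R(n,p,b,\varepsilon)}=O\big(n^{2\beta}\ln^{5/2}n\big).$$

*Proof.* Part (i) is Theorem 4.3. For the other parts, note that $\Lambda=\Theta(\ln n)$.

In (ii) we have $\theta=n^{-o(1)}$, so $\kappa=n^{-o(1)}\min\{n^{2\alpha},n^{1/2}\}$. This tends to infinity, and Theorem 3.3 applies.

In (iii) we have $\kappa\ge n^{2\alpha-2\beta}/\sqrt\Lambda\to\infty$. Theorem 3.3 makes the denominator $\Omega(n^{1+2\alpha-2\beta}/\ln^{3/2}n)$. Theorem 4.2 makes the numerator $O(n^{1+2\alpha}\ln n)$. ∎

For $\alpha\le1/4$, the speedup over one deterministic processor is thus $n^{o(1)}$ with $o(n\ln n)$ bits and at least $n^{1-o(1)}$ with $C_\alpha n\ln n$ bits. For every $\alpha>0$, the bounds in (i) and (ii) differ by a factor of at least $n^{1/2-o(1)}$.

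COROLLARY 4.5. *Fix $\varepsilon\le2^{-8}$. If $b\le n$ and $n\ge2^{28}\ln(np)$, then $R(n,p,b,\varepsilon)\ge n/(32\ln(np))$. If $p\ge n$, then $O(n\ln n)$ random bits suffice for a number of rounds that depends only on $\varepsilon$.*

*Proof.* In the first case $\theta\ge1/2$, so $\kappa\ge2^{13}$ and Theorem 3.3 applies. The second statement follows from Theorem 4.3. ∎

## 5. Extensions and open questions.

### 5.1. Other ways of using randomness.

Suppose that an algorithm tosses coins on demand, makes at most $b$ tosses on average on every $f\in\mathcal F_n$, and succeeds within $R$ rounds with probability $2/3$. If we stop it when it asks for more than $2b$ tosses, it still succeeds with probability at least $1/6$. Theorem 3.3 permits success probability only $1/n$, so its bound on $R$ applies with $2b$ in place of $b$ in (1.1).

Suppose instead that the algorithm draws $b_0\ge1$ fresh bits per round. Either it has drawn more than $n$ bits by round $R$, or Corollary 4.5 applies. For $\varepsilon\le2^{-8}$ and $n\ge2^{28}\Lambda$, it follows that

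$$R\ge\min\{n/b_0,\ n/(32\Lambda)\}.$$

The lower bounds also hold for asynchronous methods such as those in [9, 12] when the schedule is chosen adversarially. The schedule in which every evaluation takes one unit of time produces rounds of at most $p$ evaluations.

### 5.2. Open questions.

Three gaps remain. At fixed accuracy we locate the threshold only between order $n$ and order $n\log n$ bits. For accuracies well below $n^{-1/4}$, our lower bound is smaller than the sequential upper bound, so a short seed might give some polynomial speedup there. Finally, Corollary 4.4(iii) limits the speedup to about $4^{b/n}$, and we do not know whether this intermediate behavior is attained.

## 6. Conclusion and final remarks.

Of the two remedies proposed in [9], more search directions cannot replace random ones. For accuracy $n^{-\alpha}$ with $0<\alpha\le1/4$, polynomially many processors give no polynomial worst-case speedup on $\mathcal F_n$ unless the algorithm has order $n\log n$ random bits. This is the amount of randomness in one point of a polynomially fine grid, and a constant multiple of it suffices for the whole run.

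These statements concern worst-case oracle complexity, and their constants have not been optimized. The hard function depends on the algorithm, including its generator, although it does not depend on the seed. It may have exponentially many affine pieces, so the results do not rule out good behavior of pseudorandom directions on functions with short descriptions. The list of tapes in Theorem 4.3 is shown to exist but is not constructed efficiently.

## REFERENCES

[1] M. A. Abramson, C. Audet, J. E. Dennis, Jr., and S. Le Digabel, *OrthoMADS: A deterministic MADS instance with orthogonal directions*, SIAM J. Optim., 20 (2009), pp. 948–966.

[2] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

[3] F. Aurenhammer, F. Hoffmann, and B. Aronov, *Minkowski-type theorems and least-squares clustering*, Algorithmica, 20 (1998), pp. 61–76.

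[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, in Advances in Neural Information Processing Systems 32, 2019; arXiv:1906.10655.

[6] J. E. Dennis, Jr., and V. Torczon, *Direct search methods on parallel machines*, SIAM J. Optim., 1 (1991), pp. 448–474.

[7] J. Diakonikolas and C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, J. Mach. Learn. Res., 21 (2020); arXiv:1811.01903.

[8] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[9] U. M. García-Palomares and J. F. Rodríguez, *New sequential and parallel derivative-free algorithms for unconstrained minimization*, SIAM J. Optim., 13 (2002), pp. 79–96.

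[10] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

[11] S. Heinrich, E. Novak, and H. Pfeiffer, *How many random bits do we need for Monte Carlo integration?*, in Monte Carlo and Quasi-Monte Carlo Methods 2002, Springer, Berlin, 2004, pp. 27–49.

[12] P. D. Hough, T. G. Kolda, and V. J. Torczon, *Asynchronous parallel pattern search for nonlinear optimization*, SIAM J. Sci. Comput., 23 (2001), pp. 134–156.

[13] W. M. Hoza and A. R. Klivans, *Preserving randomness for adaptive algorithms*, in Proceedings of APPROX/RANDOM, 2018.

[14] P. Kerger, *Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values*, arXiv:2607.13335, 2026.

[15] G. Kornowski, *The exponential price of determinism in nonsmooth nonconvex optimization*, arXiv:2609.23837, 2026.

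[16] Y. T. Lee, A. Sidford, and S. S. Vempala, *Efficient convex optimization with membership oracles*, in Proceedings of the 31st Conference on Learning Theory, 2018.

[17] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[18] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[19] Yu. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math., 17 (2017), pp. 527–566.

[20] I. Newman, *Private vs. common random bits in communication complexity*, Inform. Process. Lett., 39 (1991), pp. 67–71.

[21] V. Yu. Protasov, *Algorithms for approximate calculation of the minimum of a convex function from its values*, Math. Notes, 59 (1996), pp. 69–74.

[22] M. Saks and S. Zhou, *$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$*, J. Comput. System Sci., 58 (1999), pp. 376–403.

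[23] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.

[24] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, *Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization*, arXiv:2607.16558, 2026.
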